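\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\data}{\mathcal{S}}
\newcommand{\nbr}{\mathcal{N}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Sample Complexity of\\ Active Learning with Similarity Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active learner can avoid scanning a large unlabeled dataset by querying only neighbors of examples it has already labeled.
Coleman et al.\ showed that an idealized version of this method, SEALS, learns a homogeneous linear classifier to accuracy $\epsilon$ with a number of queries logarithmic in $1/\epsilon$.
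In this paper, we give a shorter, self-contained proof of their theorem, with the same explicit constants.
One invariant controls both the progress of a search and its distance from its seed.
The error bound then follows from the orthogonality of the sum and the difference of two unit vectors.
The same argument yields a second bound that does not depend on how well conditioned the seeds are, provided they are nondegenerate.
\end{abstract}

\section{Introduction}\label{sec:intro}
When a dataset has billions of examples, deciding which one to label next is itself expensive.
Similarity search for Efficient Active Learning and Search (SEALS), due to \citet{coleman2022}, lowers this cost by choosing among the nearest neighbors of the labeled examples.
The learner must then walk to the decision boundary and pay for a label at each step.
The main theorem of \citep{coleman2022} says that, for linearly separable classes, the cost of this walk is an additive term that does not depend on the target accuracy.

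The original proof has four steps and three supporting lemmas.
It locates each query using convex duality and a uniqueness lemma.
It keeps each search near its seed by following a path in the neighbor graph and summing a geometric series.
It then expands the target $w_*$ in a basis built from the estimate $\wh$, bounds the coefficients with a pseudoinverse, and obtains a lower bound on $(\wh^\top w_*)^2$.
This last bound cannot distinguish $w_*$ from $-w_*$, so the sign of $\wh^\top w_*$ is needed as well.

In this paper, we replace most of this work with two observations.
First, a step of length $s$ brings a search at least $s$ closer to the opposite class and takes it at most $s$ farther from its seed.
The sum of these two distances therefore never increases, and no path or series is needed.
Second, the vector $\wh+w_*$ separates the labeled data, and its hyperplane contains the error vector $\wh-w_*$.
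One singular value inequality in that hyperplane bounds the error directly, with no basis expansion and no sign to determine.
Apart from elementary Euclidean geometry, the proof uses only the singular value decomposition.

\section{Related Work}\label{sec:related}
\textbf{SEALS} and its guarantee are due to \citet{coleman2022}, whose proof is the only earlier one we know.
We keep their measure of progress, their description of the queried point and the resulting recurrence (their Lemmas 1 and 2), and their idea of choosing one point on a short segment in each search.
We reprove everything we use.
Our contributions are the invariant, the use of $\wh+w_*$, and Corollary~\ref{cor:free}.

\textbf{Membership queries} have long been used to locate a separating hyperplane by bisecting between oppositely labeled points \citep{baum1991}.
With unrestricted queries, \citet{chen2017} learn a homogeneous halfspace by solving $d-1$ planar problems.
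\citet{awasthi2013} study queries that must stay close to random examples on the Boolean cube.
These works design their own query rules, whereas we analyze the rule of SEALS as given.

\textbf{Max-margin separators} have a classical geometric description: they perpendicularly bisect a shortest segment between the convex hulls of the two classes \citep{bennett2000,crisp1999}.
We need only the case in which one class is a single point, and we include its short proof.

\section{Problem Statement}\label{sec:problem}
This section recalls the model (Section~\ref{sec:model}) and the procedure (Section~\ref{sec:algorithm}) analyzed in \citep{coleman2022}.

\subsection{Active Learning on a Neighbor Graph}\label{sec:model}
Let $d\ge2$, let $\X\subset\R^d$ be convex, and let $w_*$ be an unknown unit vector.
All norms are Euclidean.
The label $y_x$ of $x\in\X$ is $1$ when $w_*^\top x\ge0$ and $-1$ otherwise.
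The learner starts from a finite labeled set $\data_0\subset\X$ that contains both labels and includes seeds $x_1,\dots,x_{d-1}$.

The nearest neighbors of a point include everything within a fixed distance $\delta>0$ of it:
\[
\nbr(x)=\{x'\in\X:\norm{x'-x}\le r_x\},\qquad \delta\le r_x\le\infty .
\]
The proof in \citep{coleman2022} uses $r_x=\delta$, and ours allows the radii to vary.
Some restriction on the shape of the neighborhoods is necessary, since the theorem fails if arbitrary long edges may be added to the graph (Example~\ref{ex:edges} in the Appendix).

\subsection{Modified SEALS}\label{sec:algorithm}
Algorithm~\ref{alg:seals} is Algorithm 3 of \citep{coleman2022}, with its rule for breaking ties.
We number rounds from $0$, so $\wh_t$ is the estimate after $t$ complete rounds, or $(d-1)t$ queries.
The margin of a separating hyperplane is its least distance to the points it separates.
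The hyperplanes $H_x$ need not pass through the origin.

\begin{algorithm}[H]
\caption{Modified SEALS \citep{coleman2022}}\label{alg:seals}
\begin{algorithmic}[1]
\Require labeled set $\data_0$, seeds $x_1,\dots,x_{d-1}\in\data_0$
\State $C_{i,0}=\{x_i\}$ for each $i$
\For{$t=0,1,2,\dots$}
  \State $\wh_t=$ a unit vector $w$ maximizing $\min_{x\in\data_t}y_x\,w^\top x$
  \For{$i=1,\dots,d-1$}
    \State for each $x\in C_{i,t}$, find the max-margin hyperplane $H_x$ between $x$ and $\{x'\in\data_t:y_{x'}\ne y_x\}$
    \State $\bar x=$ a point of $C_{i,t}$ for which this margin is smallest
    \State $q_i=$ a point of $\nbr(\bar x)$ closest to $H_{\bar x}$, with ties resolved in favor of the projection of $\bar x$ onto $H_{\bar x}$
    \State query the label of $q_i$ and set $C_{i,t+1}=C_{i,t}\cup\{q_i\}$
  \EndFor
  \State $\data_{t+1}=\data_t\cup\{q_1,\dots,q_{d-1}\}$
\EndFor
\end{algorithmic}
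\end{algorithm}

\section{Sample Complexity of SEALS}\label{sec:main}
This section states the guarantee and explains the idea of the proof.
The full argument is in Section~\ref{app:proof} of the Appendix.

\textbf{Seed parameters.}
Write $K_t(x)$ for the convex hull of the points of $\data_t$ whose label differs from $y_x$.
Put $\gamma_i=\dist(x_i,K_0(x_i))$ and $\gamma=\max_i\gamma_i$.
Given $\epsilon>0$, the diversity of the seeds is measured as in \citep{coleman2022}:
\[
\Z_i=\{z\in\R^d:\norm{z-x_i}\le\gamma_i+2\delta+\epsilon,\ |w_*^\top z|\le\epsilon\},
\qquad
\sigma=\min_{z_i\in\Z_i}\sigma_{d-1}([z_1\ \cdots\ z_{d-1}]).
\]
Here $\sigma_{d-1}$ is the smallest singular value of a $d\times(d-1)$ matrix.
As in \citep{coleman2022}, we assume $\sigma>0$, since otherwise the budget below is infinite.

\begin{theorem}[\citet{coleman2022}]\label{thm:main}
Let $\epsilon>0$. Once Algorithm~\ref{alg:seals} has made
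\[
N\ \ge\ d\left(\frac{\gamma}{\delta}+2\log\frac{2d\delta}{\epsilon\min(\sigma,1)}\right)
\]
queries, its current estimate $\wh$ satisfies $\norm{\wh-w_*}\le\epsilon$.
\end{theorem}

This is Theorem 2 of \citep{coleman2022}, the explicit form of their Theorem 1.
The logarithm may be taken in base $2$ or base $e$, and it is allowed to be negative.

\textbf{Idea of the proof.}
Define the \emph{gap} of search $i$ after $t$ rounds by
\[
\rho_{i,t}=\min_{x\in C_{i,t}}\dist(x,K_t(x)).
\]
It is the length of a segment that joins the convex hulls of the two classes.
Each query shortens the gap by at least $\delta$ or at least halves it, and the invariant keeps the whole segment within $\gamma_i$ of the seed.
The hyperplane orthogonal to $\wh+w_*$ meets all $d-1$ segments, and the meeting points form a basis for it with smallest singular value at least $\sigma$.
The error $\wh-w_*$ lies in this hyperplane and has a small inner product with every basis vector, so it is short.

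\textbf{Removing the conditioning.}
The same meeting points give a bound in which the size of $\sigma$ plays no role (Section~\ref{app:free} of the Appendix).

\begin{corollary}\label{cor:free}
If $\sigma>0$, then $\norm{\wh_t-w_*}\le2^{\gamma/\delta-t}$ for every $t\ge0$.
In particular, for $\epsilon\le1$, accuracy $\epsilon$ is reached within $(d-1)\lceil\gamma/\delta+\log_2(1/\epsilon)\rceil$ queries.
\end{corollary}

\section{Discussion and Conclusion}\label{sec:discussion}
\textbf{Choice of classifier.}
The proof uses only that $\wh_t$ is a unit vector with $y_x\wh_t^\top x\ge0$ on $\data_t$.
Both bounds therefore hold for every homogeneous separator of the labeled data, whether or not it maximizes the margin.

\textbf{Conclusion.}
We derived the guarantee for SEALS from one invariant and one orthogonality relation.
Like the original analysis, ours concerns the modified procedure, with noiseless labels and a convex query domain.
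It makes no claim about finite pools or noisy labels.

\section{Appendix}

\subsection{Proof of the Sample Complexity Bound}\label{app:proof}
The proof rests on two properties of each search, which Lemma~\ref{lem:search} establishes below:
\begin{align}
\rho_{i,t+1}&\le\max(\rho_{i,t}-\delta,\ \rho_{i,t}/2),\label{eq:progress}\\
\norm{x-x_i}+\rho_{i,t}&\le\gamma_i\qquad\text{for all }x\in C_{i,t}.\label{eq:invariant}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=\lfloor N/(d-1)\rfloor$ be the number of complete rounds, and put $\eta=\epsilon\min(\sigma,1)/d$.

\textbf{Step 1: Every gap is at most $\eta$.}
Fix $i$.
By \eqref{eq:progress}, the gap falls by at least $\delta$ per round while it is at least $2\delta$, and it at least halves in each round after that.
So for some integer $0\le k\le t$,
\begin{equation}\label{eq:gap}
\rho_{i,t}\le\delta\,a\,2^{k-t},\qquad\text{where }a=\gamma/\delta-k\ge0 .
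\end{equation}
Let $\beta\in\{\sqrt2,\sqrt e\}$ be the square root of the base of the logarithm.
The budget gives $t+1>N/d\ge\gamma/\delta+\log_\beta(2\delta/\eta)$.
The inequality $e^y\ge ey$ gives $\beta^a\ge(e\ln\beta)a\ge\beta a/2$.
Since also $\beta\le2$,
\[
\rho_{i,t}\le\delta\cdot2\beta^{a-1}\cdot\beta^{k-t}=2\delta\,\beta^{\gamma/\delta-t-1}\le\eta .
\]

\textbf{Step 2: Small gaps force a small error.}
Set
\[
u=\wh_t+w_*,\qquad v=\wh_t-w_* .
\]
These are orthogonal, because $\wh_t$ and $w_*$ are unit vectors.
We have $y_xw_*^\top x\ge0$ on $\data_t$.
The same then holds for the maximizer $\wh_t$, and hence for $u$.
Any negative example $x\in\data_t$ has $u^\top x\le w_*^\top x<0$, so $u\ne0$.

For each $i$, choose $x\in C_{i,t}$ and $z\in K_t(x)$ with $\norm{x-z}=\rho_{i,t}$.
The segment $[x,z]$ joins the convex hulls of the two classes, so it contains a point $p_i$ with $u^\top p_i=0$, and also a point orthogonal to $w_*$.
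Using \eqref{eq:invariant}, the length of the segment, and $v=u-2w_*$, in that order, we get
\begin{equation}\label{eq:points}
\norm{p_i-x_i}\le\gamma_i,\qquad |w_*^\top p_i|\le\rho_{i,t},\qquad |v^\top p_i|\le2\rho_{i,t}.
\end{equation}
As $\rho_{i,t}\le\eta\le\epsilon$, each $p_i$ lies in $\Z_i$.
Thus $P=[p_1\ \cdots\ p_{d-1}]$ has $\sigma_{d-1}(P)\ge\sigma>0$, and its columns span the hyperplane $u^\perp$, which contains $v$.
By the singular value decomposition, $P^\top$ multiplies the norm of any vector in the column space of $P$ by at least $\sigma_{d-1}(P)$.
Therefore
\[
\sigma\norm{v}\le\norm{P^\top v}\le2\sqrt{d-1}\,\eta\le d\eta\le\sigma\epsilon .\qedhere
\]
\end{proof}

It remains to check the two properties.
Both hold because each query lies on the nearer half of a segment that realizes the gap.

\begin{lemma}\label{lem:search}
Inequalities \eqref{eq:progress} and \eqref{eq:invariant} hold for all $i$ and all $t\ge0$.
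\end{lemma}

\begin{proof}
\textbf{Step 1: Locating the query.}
Let $x\in C_{i,t}$, and let $z$ be its nearest point in the compact set $K_t(x)$.
Each class is convex, so $z\ne x$.
A hyperplane that separates $x$ from the opposite examples with margin $\mu$ also separates it from their convex hull with margin $\mu$.
Its suitably oriented unit normal $n$ therefore satisfies
\[
2\mu\le n^\top(z-x)\le\norm{z-x},
\]
and $2\mu=\norm{z-x}$ is possible only for the perpendicular bisector of $[x,z]$.
The bisector does attain this margin: every $z'\in K_t(x)$ has $(z-x)^\top(z'-z)\ge0$, since otherwise a small move from $z$ toward $z'$ would come closer to $x$.
So $H_x$ is the bisector, and its margin is $\dist(x,K_t(x))/2$.

The algorithm thus selects a point $\bar x$ whose nearest point $z\in K_t(\bar x)$ is at distance $\rho=\rho_{i,t}$.
The segment $[\bar x,z]$ lies in $\X$ and crosses $H_{\bar x}$ perpendicularly at its midpoint.
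Hence $q_i$ is the point of this segment at distance $s=\min(r_{\bar x},\rho/2)$ from $\bar x$.

\textbf{Step 2: Charging the step to the gap.}
If $q_i$ has the same label as $\bar x$, then $K_{t+1}(q_i)$ contains $z$, at distance $\rho-s$ from $q_i$.
Otherwise it contains $\bar x$, at distance $s\le\rho-s$.
In both cases,
\[
\rho_{i,t+1}\le\rho_{i,t}-s .
\]
Since $s\ge\min(\delta,\rho/2)$, this proves \eqref{eq:progress}.
Meanwhile, adding $q_i$ raises $\max_{x\in C_{i,t}}\norm{x-x_i}$ by at most $s$.
The sum of this maximum and the gap therefore never increases.
It equals $\gamma_i$ at $t=0$, which proves \eqref{eq:invariant}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. It does not depend on the remaining subsections.

\subsection{A Bound without the Conditioning}\label{app:free}
\begin{proof}[Proof of Corollary~\ref{cor:free}]
The derivations of \eqref{eq:gap} and \eqref{eq:points} did not use the budget, so they apply to every $t$.
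Put $\tau=2^{\gamma/\delta-t}$.
Since $a\le2^a$, \eqref{eq:gap} gives $\rho_{i,t}\le\delta\tau$.
Suppose that $\norm{v}>\tau$, and let $z_i=p_i-(v^\top p_i)v/\norm{v}^2$.
By \eqref{eq:points}, $\norm{z_i-x_i}\le\gamma_i+2\rho_{i,t}/\norm{v}<\gamma_i+2\delta$.
Each $z_i$ is orthogonal to $u$ and $v$, and hence to $w_*=(u-v)/2$, so $z_i\in\Z_i$.
But these $d-1$ points lie in $\{u,v\}^\perp$, which has dimension $d-2$.
This contradicts $\sigma>0$.
\end{proof}

\subsection{Unrestricted Queries}\label{app:anywhere}
Theorem 3 of \citep{coleman2022} concerns a variant that always queries the projection of $\bar x$ onto $H_{\bar x}$.
It defines $\Z_i$ with radius $2\gamma_i+\epsilon$ and guarantees error at most $\epsilon$ after $2d\log(2\gamma/\eta)$ queries, with $\eta$ as above.
This variant is our case $r_x=\infty$.
Every step then has $s=\rho/2$, and the budget gives $t+1>\log_\beta(2\gamma/\eta)$, so $\rho_{i,t}\le\gamma2^{-t}\le2\gamma\beta^{-t-1}\le\eta$.
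Step 2 of the proof of Theorem~\ref{thm:main} needs only that the radius in $\Z_i$ is at least $\gamma_i$, so it proves that result as well.

\subsection{Impact of Arbitrary Long Edges}\label{app:edges}
The assumption stated in \citep{coleman2022} is that the nearest neighbor graph joins every pair of points within distance $\delta$.
For a general graph, this property alone is not enough.

\begin{example}\label{ex:edges}
Let $\X=\R^2$, $w_*=(0,1)$, $\delta=1$, and $\epsilon=0.1$.
Let $\data_0$ consist of the seed $x_1=(12,9)$ and the point $x'=(12,-1)$.
Join all pairs within distance $1$, and also join $x_1$ to every point of $J=[-1,0]\times\{4\}$.
Then $\sigma>2$, but $\norm{\wh_t-w_*}>\epsilon$ for all $t$.
\end{example}

\begin{proof}[Proof of Example~\ref{ex:edges}]
Here $\gamma_1=10$ and $\norm{x_1}=15$, so $\sigma\ge15-12.1$.
The line $H_{x_1}$ is horizontal at height $4$, so the first query lies in $J$.
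Points of $J$ are positive and at distance at least $13$ from $x'$.
Hence $x_1$ is selected again in every round, and every query lies in $J$.
The unit vector $(-5,12)/13$ has margin at least $48/13>3$ on $\data_0\cup J$, so $\wh_t^\top x'<-3$.
Since $w_*^\top x'=-1$ and $\norm{x'}<13$, we get $\norm{\wh_t-w_*}>2/13>\epsilon$.
\end{proof}

\end{document}
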